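# Bispectrum estimation and Gaussian white noise: a two-way transfer with a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wavelet and kernel estimators of the bispectrum are analysed by analogy with a function observed in Gaussian noise. We determine when this analogy holds for all decision problems at once. Our signals are stationary, possibly nonlinear, and of unknown law. They have summable cumulants, Sobolev decay of order $s$ for the cumulants up to order six, a matching mixing rate, and a log-Sobolev concentration property.

For $s>1$, we transform a record of length $T$ into an observation of its bispectrum in two-dimensional white noise of level $\sigma/\sqrt T$, with vanishing error in total variation. Conversely, every bispectrum in a Sobolev ball of order $s>1$ is that of such a signal which can be simulated from white noise of level $1/\sqrt T$. Up to a constant factor in the noise level, the two problems therefore have asymptotically the same minimax risks for every bounded loss. For $s<1$ the converse transfer fails, even if the noise level is reduced by a small power of $T$.

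## 1 Introduction

The bispectrum is the simplest spectral quantity that detects phase relations and departures from Gaussianity [2]. Unlike the spectral density of a Gaussian signal, it does not determine the law of the data. The error of the biperiodogram is dependent and non-Gaussian, and its law involves unknown spectra of all orders.

Touati and Pesquet [1], following the second-order theory of [7, 8], proposed to transfer bispectrum estimation to a Gaussian regression problem. Their argument compares wavelet coefficients one at a time. It concerns the quadratic risk of thresholding rules, and it gives no lower bound among time series. Other work treats the risk of lag-window estimators [4], the normality of polyspectral means [5], and minimax estimation of cumulant tensors [6]. These results leave open whether the Gaussian model describes the bispectrum problem itself, for other losses, for tests and for confidence sets.

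Le Cam's comparison of experiments is the natural framework for this question. Equivalence with white noise is known for regression and density estimation [9, 10, 11], for first-order nonparametric autoregression [14], and for the spectra of Gaussian signals [12, 13]. In those models the function of interest determines the likelihood. To our knowledge, no such comparison has been published for a higher-order spectrum.

In the present paper we prove a transfer in both directions for Sobolev smoothness $s>1$, under the hypotheses of Section 2, and we show that the threshold cannot be lowered. The main difficulty is dimensional. When $s$ is near 1, almost $T$ lags carry signal, while the record contains only about $\sqrt T$ nearly independent blocks. We resolve this by cutting each block into frequency slices and randomizing each slice separately.

The noise levels in the two directions differ by a constant, so we obtain rates and not exact constants. The case $s=1$ remains open.

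Section 2 gives the hypotheses. Section 3 passes from the signal to the Gaussian model, and Section 4 goes back. Section 5 treats $s<1$. Section 6 gives consequences and an example.

## 2 Hypotheses and Notations

Let $(X_t)_{t\in\mathbf Z}$ be real, strictly stationary and centred. For $u\in\mathbf Z^{k-1}$ put
$$c_k(u)=\mathrm{cum}(X_0,X_{u_1},\dots,X_{u_{k-1}}),\qquad \ell(u)=\mathrm{diam}\{0,u_1,\dots,u_{k-1}\}.$$
We write $c=c_3$. The bispectrum is $g(\lambda)=\sum_{u\in\mathbf Z^2}c(u)e^{-2i\pi u\cdot\lambda}$.

Permuting the three times $0,u_1,u_2$ splits $\mathbf Z^2$ into orbits of at most six lags, and $c$ is constant on each orbit. Let $\Theta(s,R)$ be the set of real arrays with this symmetry such that
$$\sum_u(1+\ell(u))^{2s}c(u)^2\le R^2,\qquad \sum_u|c(u)|\le R .$$
For $s>1$ the first condition implies the second, up to a change of $R$.

The Gaussian model $\mathbb W_{c,\varepsilon}$ is the law of
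$$y(u)=c(u)+\varepsilon Z(u),\qquad u\in\mathbf Z^2, \tag{1}$$
with independent standard normal $Z(u)$. By Parseval's identity, this is the observation of $g$ in white noise of level $\varepsilon$.

Fix constants $K=(K_1,K_2,\dots)$. The class $\mathcal P(s,K)$ consists of the signals satisfying the following three assumptions.

**Assumption 1.** *For all $k\ge2$, $\sum_u|c_k(u)|\le K_k$. For $2\le k\le6$, also $\sum_u\ell(u)^{2s}c_k(u)^2\le K_k$.*

The first part is weaker than the cumulant assumption of [1].

**Assumption 2.** *For $q\ge1$, $\min\{\beta(q),I(q)\}\le K_1q^{1-2s}$. Here $\beta(q)$ is the absolute regularity coefficient, and $I(q)$ the mutual information, between $(X_t)_{t\le0}$ and $(X_t)_{t\ge q}$.*

A law satisfies LSI($\kappa$) if $\mathrm{Ent}\,f^2\le2\kappa E|\nabla f|^2$ for all smooth $f$.

**Assumption 3.** *For all integers $q,B\ge1$, the law of $(X_1,\dots,X_B)$ is within $K_qB^{-q}$, in total variation, of a law satisfying LSI($K_qB^{1/q}$).*

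Assumptions 2 and 3 are additional to those of [1]. They hold for the nonlinear signals of Section 4 and for the ARMA example of [1] (see Section 6).

A quantity is *negligible* if it is $O(T^{-\alpha})$ for some $\alpha>0$, uniformly over the class considered. Constants $C$ do not depend on $T$ or on the signal. We denote the total variation norm by $\|\cdot\|_1$ and the Hilbert–Schmidt norm by $\|\cdot\|_{HS}$. We use three standard facts.

**(F1)** [3, Theorem 2.3.2] Arrange variables in rows. The joint cumulant of the row products is the sum, over the partitions of the variables that connect all the rows, of the product of the cumulants of the parts.

**(F2)** [18] Suppose independent positive semidefinite $D\times D$ matrices have norms at most $\rho$, and their sum has expectation $\preceq aI$. Then the sum has norm at most $6a$, except with probability $D2^{-6a/\rho}$.

**(F3)** [19] LSI($\kappa$) is stable under products. The standard Gaussian law satisfies LSI(1), and a $\lambda$-Lipschitz map multiplies $\kappa$ by $\lambda^2$. Under LSI($\kappa$),
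$$Ee^{F-EF}\le Ee^{\kappa|\nabla F|^2},\qquad P(f>Ef+t)\le e^{-t^2/(2\kappa\lambda^2)}$$
for smooth $F$ and $\lambda$-Lipschitz $f$.

## 3 From the signal to the Gaussian model

**Theorem 1.** *Let $s>1$. There are a constant $\sigma$ and Markov kernels $\mathsf K_T$, depending only on $s$ and $K$, with the following property. For every signal in $\mathcal P(s,K)$, the kernel $\mathsf K_T$ maps $(X_1,\dots,X_T)$ to an array whose law is at negligible total variation distance from $\mathbb W_{c,\sigma/\sqrt T}$.*

The proof occupies the rest of this section.

### 3.1 A randomization

Write $\phi_\Sigma$ for the centred Gaussian density with covariance $\Sigma$, and $\phi=\phi_I$. We want to apply the operator $1-v\cdot\nabla$ to a Gaussian density. This operator is linear in $v$, so its average depends only on $Ev$, but it does not preserve positivity. Signed kernels are used for statistical reductions in [15]. Here we restore positivity with a bounded version of Bismut's integration-by-parts weight [16].

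**Lemma 1.** *There is an absolute constant $C_0\ge1$ with the following property. For each $H\ge2$ there is a random pair $(w,\tau)$, with $0\le\tau\le H$ and $E\tau\le C_0$, such that for an independent standard normal $Z$,*
$$\|\mathcal L(w+\sqrt{H-\tau}\,Z)-(\phi_H-\phi_H')\|_1\le\eta_H:=C_0e^{-H^{1/3}/C_0}.$$

*Proof.* Let $b$ be a Brownian motion. We define a predictable $h\ge0$ in stages, and put $A_t=\int_0^th\,dt'$ and $F_t=\int_0^th\,db$.

During stage $m=1,2,\dots$, let $h=(1-A)8^{-m}$, where $A$ is the value at the start of the stage. The stage *fails*, and the next one begins, as soon as $F$ has moved by $2^{-m-1}$ during it. If this does not happen within time $8^m$, then $A$ reaches 1 and we stop. Call the stopping time $\tau_0$.

We have $|F|\le1/2$. Stage $m$ fails with conditional probability at most $2e^{-2^m/8}$. Hence $P(\tau_0>t)\le Ce^{-t^{1/3}/C}$.

Put $\tau=\min(\tau_0,H/2)$ and $w=b_\tau$, and give the pair its law under $dQ=(1+F_\tau)\,dP$. Then $E_Q\tau\le\frac32E\tau_0$.

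For $|\psi|\le1$ let $U(t,y)=E\psi(y+\sqrt{H-t}\,Z)$. On $[0,H/2]$, both $U(t,b_t)$ and $U_y(t,b_t)$ are martingales bounded by 1. Therefore
$$E_QU(\tau,b_\tau)=U(0,0)+E\int_0^\tau h_tU_y(t,b_t)\,dt=U(0,0)+E[A_\tau U_y(\tau,b_\tau)].$$
The last expectation differs from $U_y(0,0)$ by at most $P(\tau_0>H/2)$. Finally $U(0,0)+U_y(0,0)=\int\psi\,(\phi_H-\phi_H')$. ∎

**Lemma 2.** *Let $v_1,\dots,v_m$ be random vectors in $\mathbf R^D$, with arbitrary dependence, and let $\nu=\sum_kEv_k$. Suppose $m\eta_H\le1$ and, for some $\rho\le1\le A$,*
$$H\sum_kv_kv_k^\top\preceq\rho I\ \text{ a.s.},\qquad nE\sum_kv_kv_k^\top\preceq AI .$$
*Put $\sigma_0^2=1+6C_0A$ and*
$$\mathcal R=\Big\|E\prod_k(1-v_k\cdot\nabla)\phi-(1-\nu\cdot\nabla)\phi\Big\|_1 .$$
*There is a Markov kernel, depending on the law only through $A$ and $H$, that maps $n$ independent copies of the list to a vector whose law is within*
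$$2D2^{-1/\rho}+n\,(2m\eta_H+|\nu|^2+\mathcal R)$$
*of $N(n\nu,\sigma_0^2I)$.*

*Proof.* Attach an independent pair $(w,\tau)$ from Lemma 1 to every vector. Let $a_i=\sum wv$ and $\Sigma_i=\sigma_0^2I-\sum\tau vv^\top$, where the sums run over the first $i$ lists. Output a draw from $N(a_n,\Sigma_n)$ if $\Sigma_n\succeq I$, and 0 otherwise. By (F2), the second case has probability at most $D2^{-1/\rho}$.

Fix $\Sigma\succeq I$ and one list. Averaged over the pairs, $N(\sum w_kv_k,\ \Sigma-\sum\tau_kv_kv_k^\top)$ is the law of
$$\sum_k(w_k+\sqrt{H-\tau_k}\,Z_k)v_k+N\Big(0,\ \Sigma-H\sum_kv_kv_k^\top\Big).$$
Replace the law of each of the $m$ scalar coefficients by $\phi_H-\phi_H'$. This costs at most $(1+\eta_H)^m-1\le2m\eta_H$. As Fourier transforms show, the result is $\prod_k(1-v_k\cdot\nabla)\phi_\Sigma$.

Now average over the list. Convolution with $N(0,\Sigma-I)$ contracts $\|\cdot\|_1$, so the average is within $\mathcal R$ of $(1-\nu\cdot\nabla)\phi_\Sigma$. By Taylor's formula it is within $\mathcal R+|\nu|^2$ of $N(\nu,\Sigma)$.

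Let $Q_i=N(a_i+(n-i)\nu,\Sigma_i)$. We have shown that, on $\{\Sigma_{i-1}\succeq I\}$, the conditional expectation of $Q_i$ given the first $i-1$ steps is within $2m\eta_H+|\nu|^2+\mathcal R$ of $Q_{i-1}$. Sum these bounds until time $n$, or until the first $i$ with $\Sigma_i\not\succeq I$. Since $Q_0=N(n\nu,\sigma_0^2I)$, the lemma follows. ∎

### 3.2 A three-channel biperiodogram

Choose $\max\{1/4,1/(2s)\}<\theta<\theta'<1/2$. Let $B\sim T^{\theta'}$ be an odd integer, and put
$$L=\lfloor T^\theta\rfloor,\qquad M=\lceil\sqrt B\,\rceil,\qquad n=\lfloor T/(24B)\rfloor .$$
Then $TL^{-2s}$, $L/B$, $B/n$ and $BM^{-2s}$ are negligible. Fix $\delta>0$ such that $T^{20\delta}B/n$ is negligible. Put $H=T^\delta$ and $\epsilon=\frac12\min(s-1,\frac12)$.

Extract $12n$ blocks of length $B$, separated by gaps of length $B$. Their joint law is within $Cn\beta(B)$ of the product of the marginals. By the chain rule and Pinsker's inequality, it is also within $C\sqrt{nI(B)}$ of that product. By Assumption 2 we may thus treat the blocks as independent. We arrange them in three groups of $n$ quadruples.

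In the spirit of Good's cumulant formula [17], we form from each quadruple the channels
$$\begin{aligned}U^1&=\tfrac12(X^{(1)}+X^{(2)}-X^{(3)}-X^{(4)}),\\ U^2&=\tfrac12(X^{(1)}-X^{(2)}+X^{(3)}-X^{(4)}),\\ U^3&=\tfrac12(X^{(1)}-X^{(2)}-X^{(3)}+X^{(4)}).\end{aligned}$$
They obey a **parity rule**. A joint cumulant of order $k$ of the channels vanishes unless the numbers of its variables from the three channels are all even or all odd. In that case it equals $2^{2-k}c_k$ at the corresponding lags.

Let $d^i_j=B^{-1/2}\sum_{t=1}^BU^i_te^{-2i\pi jt/B}$. A *triad* is $j=(j_1,j_2,j_3)\in\mathbf Z_B^3$ with $j_1+j_2+j_3=0$. Put
$$V(j)=n^{-1/2}d^1_{j_1}d^2_{j_2}d^3_{j_3},\qquad\mu=EV.$$
Arrays with $V(-j)=\overline{V(j)}$ form a real Euclidean space of dimension $B^2$. The unitary Fourier transform gives the *lag coordinates*
$$V[u]=(nB)^{-1/2}\sum_{t}U^1_{t+u_1}U^2_{t+u_2}U^3_t,\qquad u\in\mathbf Z_B^2,$$
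with times taken modulo $B$. Counting the triples of times with a given true lag, we get
$$\mu[u]=\frac1{2\sqrt{nB}}\sum_{u'\equiv u}(B-\ell(u'))_+\,c(u'). \tag{2}$$
This sum has at most four nonzero terms.

**Lemma 3.** *(a) $\mathrm{Cov}\,V\preceq(C/n)I$. Moreover $E|V[u]-\mu[u]|^q\le C_qn^{-q/2}$ for every $q$.*

*(b) Let $\kappa$ be a joint cumulant of $k$ coefficients $d^i_j$, and let $J\in(-B/2,B/2)$ be the sum of their frequencies modulo $B$. Then*
$$|\kappa|^2\le C_kB^{2-k}(1+|J|)^{-2}. \tag{3}$$
*If $k=2$ and $J\ne0$, then $|\kappa|^2\le f(J)$, where*
$$\max_{J\ne0}f(J)\le CB^{-1-2\epsilon},\qquad\sum_{J\ne0}f(J)\le C/B. \tag{4}$$
*If $k=3$, then over all frequency triples with $J\neq0$,*
$$\max|\kappa|^2\le CB^{-1-2\epsilon},\qquad\sum|\kappa|^2\le C. \tag{5}$$

*Proof.* (a) We have $\langle h,V\rangle=(nB)^{-1/2}\sum G(t_1,t_2,t_3)U^1_{t_1}U^2_{t_2}U^3_{t_3}$ with $\sum G^2=B|h|^2$. Expand the variance by (F1). By the parity rule, every part of a contributing partition meets both rows. The corresponding kernel has bounded row and column sums, by Assumption 1. Schur's test gives the first claim.

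For the moments, apply (F1) to the $k$th cumulant of $\sum_tU^1_{t+u_1}U^2_{t+u_2}U^3_t$. A row is determined by any one of its times. Fix the first row, and order the parts so that each meets a row already reached. Summing over the rows newly reached by a part costs a constant. So the cumulant is $O(B)$, which gives the second claim.

(b) Up to a constant, $\kappa$ is $B^{-k/2}$ times a sum over $u$ of $c_k(u)$, a unimodular factor, and the sum of $e^{-2i\pi Jt/B}$ over $(B-\ell(u))_+$ consecutive times. For $J\neq0$ this last sum is at most $\min\{\ell(u),B/|J|\}$ in modulus. This proves (3).

By Cauchy–Schwarz and $\epsilon<s-1$, both $\sum\ell^{1/2+\epsilon}|c_2|$ and $\sum\ell^{\epsilon}|c_3|$ are bounded. The first bound gives $f(J)=CB^{-1-2\epsilon}|J|^{2\epsilon-1}$, hence (4). The second gives the maximum in (5).

By Parseval's identity, the sum in (5) is at most the squared distance of the array $c(t_1-t_3,t_2-t_3)$, on $\{1,\dots,B\}^3$, from any array invariant under cyclic shifts. A shift orbit corresponds to a residue class of lags. On it, take the value $c(u)$, where $u$ is a representative with the least $\ell$. This value can be wrong at no more than $\ell(u)$ points, and every other representative has $\ell\ge B/2$. So the squared distance is at most $C\sum\ell\,c^2\le C$. ∎

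### 3.3 The pilot and the short lags

Let $\Pi_0$ and $\Pi_1$ be the projections on the lag coordinates in
$$\Lambda_0=\{u:\ell(u)<2M\},\qquad\Lambda_1=\{u:\ell(u)\le L,\ |u_1|\ge M,\ |u_2|\ge M\}.$$
Among three times of diameter at least $2M$, one lies at distance at least $M$ from the other two. So every orbit with $\ell\le L$ meets $\Lambda_0\cup\Lambda_1$.

Let $\hat\mu$ be the average of $\Pi_0V$ over the first group. Since $|\Lambda_0|\le CB$, Lemma 3(a) and (2) give
$$nE|\hat\mu-\mu|^2\le C\,(B/n+BM^{-2s}).$$
From now on we condition on $\hat\mu$. Outside an event of negligible probability,
$$n|\hat\mu-\mu|^2\ \text{ is negligible.} \tag{6}$$

For the second group, take the single vector $v_1=\Pi_0(V-\hat\mu)$, replaced by 0 when $|v_1|^2>T^\delta B/n$. By Lemma 3(a), this replacement has probability smaller than any power of $T$, and so is its effect on the first two moments. Lemma 2 applies with $m=1$, bounded $A$, negligible $\rho$, and $\mathcal R=0$. After adding $n\Pi_0\hat\mu$ to the output, we obtain
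$$N(n\Pi_0\mu,\ \sigma_0^2I)\ \text{ on }\Lambda_0, \tag{7}$$
with negligible error.

### 3.4 The long lags

Here $V$ is too large to be used as a single vector, so we slice it. Choose a $C^2$ map $\chi:\mathbf C\to\mathbf C$ that commutes with conjugation, equals the identity on $|z|\le T^\delta$, satisfies $|\chi|\le2T^\delta$, and has first and second derivatives bounded by an absolute constant. Define $\tilde V$ as $V$ with each $d^i_j$ replaced by $\chi(d^i_j)$.

Put $v=\tilde V-\hat\mu$. For $0\le k<B/2$, let $v_k$ be the restriction of $v$ to the triads with $j_3=\pm k$. These slices lie in mutually orthogonal subspaces. By (3) and (6), $|\hat\mu(j)|\le Cn^{-1/2}$, so
$$|v(j)|\le CT^{3\delta}n^{-1/2},\qquad|v_k|^2\le CT^{6\delta}B/n. \tag{8}$$

Let $r_0=\lceil3/\delta\rceil+3$. By Assumption 3 with $q$ large, we may replace the law of each block of the third group by a law satisfying LSI($T^\delta$), at negligible total cost. By (3), all moments of $d^i_j$ are bounded, so $\tilde V\ne V$ has probability smaller than any power of $T$ under the original law. For $q$ large enough, the moment tensors of $v$ of order at most $r_0$, under the new law, therefore differ by $O(T^{-10})$ in norm from those of $V-\hat\mu$ under the original law. We use the latter when computing such moments.

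We apply Lemma 2 to the list $(\Pi_1v_k)_k$. By (8), $\rho$ is negligible. The matrix $\sum_k\mathrm{Cov}\,v_k$ is the block diagonal part of $\mathrm{Cov}\,v$, so $A$ is bounded by Lemma 3(a) and (6). By (6), $n|\nu|^2$ is negligible. It remains to bound $n\mathcal R$.

Expand the product in $\mathcal R$ over the subsets $S$ of slices. Before projection, orthogonality of the slices gives
$$\prod_k(1-v_k\cdot\nabla)\phi(y)=\phi(y)\sum_S\prod_{k\in S}\langle v_k,y\rangle .$$
The terms of this sum are orthogonal in $L^2(\phi)$. Projecting the vectors amounts to taking a marginal, which contracts $\|\cdot\|_1$. We keep the projection for $|S|=2$ and drop it for $|S|\ge3$. By Cauchy–Schwarz,
$$\mathcal R\le\Big\|\sum_{k\ne l}E\,\Pi_1v_k\otimes\Pi_1v_l\Big\|_{HS}+\Big(\sum_{r\ge3}\mathcal M_r\Big)^{1/2},\qquad\mathcal M_r=\sum_{|S|=r}\Big\|E\bigotimes_{k\in S}v_k\Big\|_{HS}^2. \tag{9}$$
The next three lemmas show that $n\mathcal R$ is negligible.

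**Lemma 4.** *For $3\le r\le r_0$, $n^2\mathcal M_r$ is negligible.*

*Proof.* For $r\ge2$, let $N_r$ be the sum of $|\mathrm{cum}(V(j^1),\dots,V(j^r))|^2$ over the $r$-tuples of triads lying in distinct slices. Let $N_1=|\mu-\hat\mu|^2$. Expanding moments in cumulants bounds $\mathcal M_r$ by a constant times a sum of products $N_{r_1}\cdots N_{r_p}$ with $r_1+\dots+r_p=r$, plus a truncation error $O(T^{-10})$. We claim that
$$N_r\le C_rn^{-r}B^{1+\lfloor r/4\rfloor},\qquad r\ge2. \tag{10}$$

Apply (F1), and consider a connected partition of the $3r$ coefficients into $P$ parts. Let $P_0$ of these parts be pairs from channel 3. Such a pair has $J\ne0$, because the slices are distinct.

Fix the frequency sum $J$ of each part. The rows and the parts are the vertices of a connected graph with $3r$ edges, one for each coefficient. The sum of the frequencies at each vertex is prescribed. The frequencies on a spanning tree are determined by the others, so there are at most $B^{3r-(r+P-1)}$ assignments.

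Now sum over the values of $J$, using (4) for the $P_0$ special pairs and (3) for the other parts. The partition contributes at most
$$Cn^{-r}\,B^{2P-3r}\,B^{2r-P+1}\,B^{-P_0}=Cn^{-r}B^{1+(P-P_0)-r}.$$

Give weight $1/2$ to each coefficient of channels 1 and 2, and weight $1/4$ to each coefficient of channel 3. By the parity rule, every contributing part other than a pair from channel 3 has weight at least 1. The total weight is $5r/4$, so $P-P_0\le\lfloor5r/4\rfloor$. This proves (10).

By (6) and (10), $nN_1$ and $nN_2$ are negligible. For $r\ge3$ we have $1+\lfloor r/4\rfloor\le r-2$, so $n^2N_r\le C_r(B/n)^{r-2}$. Each of the products above is therefore a negligible multiple of $n^{-2}$. ∎

**Lemma 5.** *The first term in (9), multiplied by $n$, is negligible.*

*Proof.* The means contribute at most $n|\mu-\hat\mu|^2$. What remains is the projection on $\Lambda_1\times\Lambda_1$ of the matrix
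$$\mathrm{cum}\big(d^1_{j_1}d^2_{j_2}d^3_{j_3},\ d^1_{j_1'}d^2_{j_2'}d^3_{j_3'}\big)\,\mathbf 1\{j_3\ne\pm j_3'\}.$$
Label the six coefficients $1,2,3,1',2',3'$. By (F1) and the parity rule, eight partitions contribute. For the first three we drop the projection.

*(i) $\{11'\}\{22'\}\{33'\}$.* The three frequency sums add up to zero, and the third is nonzero. So one of the first two is also nonzero. Summing over the $B^2$ values of $j$ and using (3) and (4), the squared norm is at most $CB^2\cdot B^{-1}\cdot B^{-1-2\epsilon}$.

*(ii) $\{11'22'\}\{33'\}$.* The two frequency sums are opposite and nonzero, and each value arises from $B^3$ assignments. By (3) and (4), the squared norm is at most $CB^3\cdot B^{-2}\cdot B^{-1-2\epsilon}$.

*(iii) $\{123'\}\{1'2'3\}$.* The frequency sums are $\pm(j_3'-j_3)\ne0$. Given the frequencies of the first part, the second has $B$ possibilities. By (5), the squared norm is at most $CB\cdot B^{-1-2\epsilon}$.

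Each of these bounds is $O(B^{-2\epsilon})$.

*(iv)* The other five partitions are
$$\{11'33'\}\{22'\},\quad\{22'33'\}\{11'\},\quad\{12'3\}\{1'23'\},\quad\{1'23\}\{12'3'\},\quad\{1231'2'3'\}.$$
For these, write the indicator as $1-\mathbf 1\{j_3=\pm j_3'\}$.

Consider first the term with $j_3=\pm j_3'$. For the partitions with two parts, (3) bounds the entries by $CB^{-1}(1+|J|)^{-2}$, where $J$ is one of $j_1\pm j_1'$, $j_2\pm j_2'$. For the last partition the entries are at most $CB^{-2}$. All row and column sums are thus $O(1/B)$, and so is the operator norm. Since $|\Lambda_1|\le CL^2$, the projected matrix has Hilbert–Schmidt norm $O(L/B)$.

Consider next the unrestricted term. In lag coordinates it is $B^{-1}\sum_{t,t'}$ of the product of the time-domain cumulants of the parts, at the times $(t+u_1,t+u_2,t)$ and $(t'+u_1',t'+u_2',t')$. Some part $b$ contains variable 3 together with variable 1 or 2. For $u\in\Lambda_1$, these two times are at least $M$ apart. So the projected matrix is unchanged if we set the cumulant array of $b$ to zero on all tuples of diameter less than $M$. By Assumption 1, the modified array has squared norm at most $CBM^{-2s}$.

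Now drop the projection and return to frequencies. Fix the frequencies in $b$. If the other part is a pair, its frequencies are determined and its cumulant is bounded. If it is a triple, it has $B$ possibilities, each with $|\kappa|^2\le C/B$. For the last partition there is no other part. In all cases the squared norm is at most $CBM^{-2s}$, which is negligible. ∎

**Lemma 6.** $\sum_{r>r_0}\mathcal M_r\le CT^{-3}$.

*Proof.* Let $v'$ be an independent copy of $v$, and put $\zeta=T^\delta$. By (8), $\zeta|\langle v_k,v_k'\rangle|\le1$ for large $T$. With $\mathcal M_0=1$, it follows that
$$\sum_{r\ge0}\zeta^r\mathcal M_r=E\prod_k(1+\zeta\langle v_k,v_k'\rangle)\le Ee^{\zeta\langle v,v'\rangle}.$$
All the $\mathcal M_r$ are nonnegative and $\zeta^{r_0}\ge T^3$. So it suffices to bound the right side by a constant.

Fix $v'$, and regard $F=\zeta\langle v,v'\rangle$ as a function of the four blocks. Up to an additive constant,
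$$F=\zeta n^{-1}\sum_jh_j\,\chi(d^1_{j_1})\chi(d^2_{j_2})\chi(d^3_{j_3}),\qquad|h_j|\le CT^{3\delta}.$$
The map from the blocks to the coefficients $d$ is a linear contraction. We record three bounds.

First, (6) and (8) give $|EF|\le\zeta|Ev||v'|\le CT^{4\delta}B/n$.

Second, two frequencies of a triad determine the third, and each frequency belongs to $B$ triads in a given position. So the Hessian of $F$ has operator norm at most $\lambda=CT^{6\delta}B/n$ everywhere. In particular $|\nabla F|$ is $\lambda$-Lipschitz.

Third, where $\chi$ acts as the identity, the derivative of $F$ in $d^3_{j_3}$ is $\zeta n^{-1}\sum_{j_1}h_jd^1_{j_1}d^2_{j_2}$. For fixed $j_3$, the parity rule and (3) bound the second-moment matrix of these products entrywise by $C(1+|j_1-j_1'|)^{-2}+C/B$, with the difference taken modulo $B$. Its operator norm is therefore bounded. The other channels are treated in the same way. Since $|\nabla F|$ is bounded by a fixed power of $T$, truncation and the change of law are again harmless. Hence
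$$E|\nabla F|^2\le CT^{8\delta}(B/n)^2.$$

With $\kappa=T^\delta$, the quantities $|EF|$, $\kappa\lambda$ and $\kappa E|\nabla F|^2$ all tend to zero, uniformly in $v'$. The tail bound in (F3), applied to $|\nabla F|$, gives $Ee^{\kappa|\nabla F|^2}\le C$. The other inequality in (F3) then gives $Ee^F\le C$. ∎

### 3.5 End of the proof of Theorem 1

By Lemmas 2 and 4–6, the third group yields $N(n\Pi_1\mu,\sigma_0^2I)$ on $\Lambda_1$ with negligible error, after adding $n\Pi_1\hat\mu$. We take $A$ large enough for both applications of Lemma 2. Given $\hat\mu$, this vector and (7) are independent, and their limiting laws do not involve $\hat\mu$.

By (2), on the lags with $\ell\le L$,
$$n\mu[u]=\tfrac12\sqrt{nB}\,(1-\ell(u)/B)\,c(u)$$
up to an error of Euclidean norm $O(\sqrt T B^{-s})$, which is negligible. Keep one lag in each orbit with $\ell\le L$, and rescale. We obtain independent Gaussian observations of $c$ on these orbits, with known variances at most $C/T$.

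Choose $\sigma$ large, and add independent noise so that the variance on an orbit $O$ is $\sigma^2/(T|O|)$. This is the law of the average of (1) over $O$. The deviations from that average are independent of it and do not depend on $c$, so they can be simulated. For $\ell>L$, output pure noise, at a cost $O(\sqrt TL^{-s})$. This proves Theorem 1. ∎

## 4 From the Gaussian model to the signal

Lower bounds require signals with an exactly prescribed bispectrum. Let $G_t,G_t',Z_t$ be independent standard normal variables. Put $\xi_t=\varphi(G_t)$ and $\xi_t'=\varphi(G_t')$, where $\varphi$ is the multiple of $\tanh$ that gives unit variance. Let $P_c$ be the law of
$$X_t=\xi_t+\xi_t'+Z_t+W_t,\qquad W_t=\frac16\sum_uc(u)\,\xi_{t+u_1}\xi'_{t+u_2}. \tag{11}$$

**Theorem 2.** *Let $s>1/2$ and $R>0$.*

*(a) There is $K=K(s,R)$ such that, for every $c\in\Theta(s,R)$, the signal (11) belongs to $\mathcal P(s,K)$ and has third-order cumulants exactly $c$.*

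*(b) If $s>1$, there are Markov kernels, not depending on $c$, that map $\mathbb W_{c,1/\sqrt T}$ to a law at negligible total variation distance from that of $(X_1,\dots,X_T)$ under $P_c$, uniformly over $\Theta(s,R)$.*

*Proof of (a).* Expand the third cumulant by multilinearity. Changing the sign of $\xi$, of $\xi'$ or of $Z$ shows that only the terms with one $W$, one $\xi$ and one $\xi'$ survive. There are six of them, and each equals $c(u)/6$ by the symmetry of $c$.

*Assumption 1.* The noise $Z$ only contributes to $c_2(0)$. For the rest, expand $c_k$ by multilinearity and (F1). Each row contains one or two source variables. A contributing part has at least two variables, from the same source sequence and at the same time.

Once the lags of all quadratic rows are fixed, a connected partition allows at most one configuration of the $k$ times, up to translation. Summing over these lags gives $\sum|c_k|\le C_k(1+R)^k$.

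The diameter of such a configuration is at most the sum of $\ell$ over the lags of the quadratic rows. So in the weighted $\ell^2$ norm it suffices to put the weight $\ell^s$ on one quadratic row. Apply Minkowski's inequality to the lags of the other rows. With those lags fixed, the configuration of times determines the lag of the chosen row, because each of its two sources is tied to a source of another row. The weighted norm is therefore at most
$$C_k\|\ell^sc\|_{\ell^2}(1+\|c\|_{\ell^1})^{k-1}.$$

*Assumption 2.* For $t\le0$ and $t\ge q$, define $\tilde X_t$ by keeping in $W_t$ only the lags with $\ell(u)<|t-q/2|$. The two halves of $\tilde X$ are independent. Mutual information is at most the Kullback–Leibler divergence from any product law. Given the sources, $X$ and $\tilde X$ are Gaussian with identity covariance. Hence
$$I(q)\le\tfrac12\sum_{t\le0\text{ or }t\ge q}E(X_t-\tilde X_t)^2\le C\sum_{t\le0\text{ or }t\ge q}|t-q/2|^{-2s}\le Cq^{1-2s}.$$

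*Assumption 3.* The functions $\varphi$ and $\varphi'$ are bounded. So the Jacobian of $(G,G',Z)\mapsto X$ has absolute row and column sums at most $C(1+R)$. Apply (F3) to finite truncations of (11) and pass to the limit.

*Proof of (b).* Take $L$ as in Section 3. Discarding the lags outside $[-L,L]^2$ in (11) costs $O(TL^{-2s})$ in Kullback–Leibler divergence.

Simulate $\xi$ and $\xi'$. Form the matrix $\Phi_{t,u}=\xi_{t+u_1}\xi'_{t+u_2}$, for $1\le t\le T$ and $u\in[-L,L]^2$. We claim that $\|\Phi\|^2\le12T$ outside an event of negligible probability.

Split the rows into groups $\Phi_i$ of at most $2L+1$ consecutive rows, all but the last being full. The entries of $\Phi_i\Phi_i^\top$ are
$$\sum_{|k|\le L}\xi_{t+k}\xi_{t'+k}\ \cdot\sum_{|k|\le L}\xi'_{t+k}\xi'_{t'+k}.$$
The diagonal entries are $O(L^2)$. By Azuma's inequality, all other entries are $O(L\log T)$, outside an event of negligible probability. Thus $\|\Phi_i\|^2\le CL^2\log T$ for all $i$.

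Replace by zero any group violating this bound. The even groups are independent, and so are the odd groups. Before this replacement, $E\Phi_i^\top\Phi_i$ is the number of rows times $I$. Applying (F2) to the even and to the odd groups proves the claim.

On this event, given $y$ from (1) with $\varepsilon=T^{-1/2}$, output
$$(\xi_t+\xi_t')_{t\le T}+\tfrac16\Phi y+N\Big(0,\ I-\frac{\Phi\Phi^\top}{36T}\Big).$$
Given the sources, this vector is Gaussian with mean $\xi+\xi'+\Phi c/6$ and identity covariance. That is exactly the conditional law of the truncated signal. ∎

## 5 The smoothness threshold

Below $s=1$, more than $T$ lags can carry signal. The record then allows a task that is out of reach in the Gaussian model: producing a path whose empirical third moments correlate with the true ones.

**Theorem 3.** *Let $0<s<1$ and $R>0$. There are $\alpha>0$, finite sets $\Theta_T\subset\Theta(s,R)$, and sets $A_c\subset\mathbf R^T$ for $c\in\Theta_T$, with the following properties.*

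*(a) For each $K$, $P((X_1,\dots,X_T)\in A_c)\to1$, uniformly over $c\in\Theta_T$ and over the signals with third-order cumulants $c$ and $\sum|c_k|\le K_k$ for $k\le6$.*

*(b) For any $\varepsilon_T\ge T^{-1/2-\alpha}$ and any Markov kernels $\mathsf K_T$, we have $\min_{c\in\Theta_T}(\mathsf K_T\mathbb W_{c,\varepsilon_T})(A_c)\to0$.*

So Theorem 2(b) fails for $s<1$, whichever signals of $\mathcal P(s,K)$ are chosen to realize the bispectra.

*Proof.* The balls are nested, so we may assume $s\ge3/4$. The signals in (a) then exist by Theorem 2(a). Choose $\alpha\in(0,1/8)$ with
$$\tfrac12+\tfrac{5\alpha}4<\tfrac{1-\alpha}{2s}.$$
Put $N=T^{1-\alpha}$, $L=\lfloor N^{1/(2s)}\rfloor$ and $\Lambda=\{u:0<u_1<u_2\le L\}$. The lags in $\Lambda$ have distinct orbits, each of size six. Let $D=|\Lambda|\asymp N^{1/s}$ and $p=N/D$.

Let $(e_u)_{u\in\Lambda}$ be independent, equal to $1$ or $-1$ with probability $p/2$ each, and zero otherwise. Put $c=re_u/N$ on the orbit of $u$, and $c=0$ elsewhere. With probability tending to one, both of the following hold:

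- the number of nonzero $e_u$ is between $N/2$ and $2N$;
- each line on which $u_1$, $u_2$ or $u_2-u_1$ is constant carries at most $\sqrt N$ of them.

The second statement follows from Chernoff's bound, since the expected number on a line is $O(N/L)=o(\sqrt N)$. Let $\Theta_T$ consist of the arrays satisfying both conditions. For a small enough constant $r$, we have $\Theta_T\subset\Theta(s,R)$.

For $x\in\mathbf R^T$ and $u\in\Lambda$, let $S_u(x)=(T-L)^{-1}\sum_{t=1}^{T-L}x_tx_{t+u_1}x_{t+u_2}$. Define
$$\mathcal X=\{x:\max_t|x_t|\le T,\ |S(x)|^2\le T^{\alpha/2}D/T\},\qquad A_c=\{x\in\mathcal X:\langle S(x),e\rangle\ge r/4\}.$$

(a) We have $E\langle S(X),e\rangle\ge r/2$. Bound the variance as in Lemma 3(a). The array $G$ is now built from $e$, and $\sum G^2\le2TN$. A partition may now have a pair inside a row. In that case, first sum $G$ against the covariance of the pair. By the condition on lines, the resulting one-index array has entries at most $K_2\sqrt N$, and so its squared norm is at most $CTN$. All remaining parts meet both rows, and Schur's test applies. The variance is thus $O(N/T)$, which tends to zero.

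The same argument gives $\mathrm{Var}\,S_u\le C/T$, and hence $E|S(X)|^2\le CD/T$. Markov's inequality shows that $X\in\mathcal X$ with probability tending to one. This proves (a).

(b) Noise can always be added, so take $\varepsilon_T=T^{-1/2-\alpha}$. Give $e$ the prior above. The normalized orbit averages
$$z_u=\omega e_u+Z_u,\qquad\omega=\frac{\sqrt6\,r}{N\varepsilon_T},$$
are sufficient, and $\omega\log T\to0$.

Given the data, the $e_u$ are independent. With probability tending to one, $\max_u|z_u|\le\log T$. On this event, Bayes' formula gives
$$E[e_u^2\mid z]\le Cp,\qquad|m_u|\le Cp\omega\log T,\qquad\text{where }m_u=E[e_u\mid z].$$
Given all the $|z_u|$, the $m_u$ have independent symmetric signs.

The set $\mathcal X$ has a $T^{-20}$-net in the supremum norm with at most $e^{CT\log T}$ points. Hoeffding's inequality and a union bound show that, with probability tending to one,
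$$\sup_{x\in\mathcal X}\langle S(x),m\rangle\le Cp\omega\log T\,\sqrt{T^{\alpha/2}D/T}\,\sqrt{T\log T}+o(1).$$
The right side is $O(T^{1/2+5\alpha/4}D^{-1/2}\log^{3/2}T)+o(1)$, which tends to zero by the choice of $\alpha$.

Given the data, the output $x$ of the kernel is independent of $e$. For $x\in\mathcal X$, the variable $\langle S(x),e\rangle$ thus has conditional mean at most $o(1)$. Its conditional variance is at most $Cp|S(x)|^2\le CT^{-\alpha/2}$. Hence the prior average of the probability of $A_c$ tends to zero. Since $\Theta_T$ has prior probability tending to one, (b) follows. ∎

## 6 Consequences and an example

Fix $\Theta\subset\Theta(s,R)$ and a loss with values in $[0,1]$ that depends on the signal only through $c$. Both may vary with $T$. Let $\mathsf R_T$ be the minimax risk from $X_1,\dots,X_T$ over the signals of $\mathcal P(s,K)$ with $c\in\Theta$. Let $\mathsf R^W(\varepsilon)$ be the minimax risk over $\Theta$ in model (1). Randomized procedures are allowed.

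**Corollary.** *Let $s>1$, and let $K$ be termwise at least the sequence $K(s,R)$ of Theorem 2. There are $\sigma,C,\alpha>0$, independent of $\Theta$ and of the loss, such that*
$$\mathsf R^W(1/\sqrt T)-CT^{-\alpha}\ \le\ \mathsf R_T\ \le\ \mathsf R^W(\sigma/\sqrt T)+CT^{-\alpha}.$$
*For $s<1$ the first inequality fails for some $\Theta$ and some loss, with any constant multiple of $1/\sqrt T$ as noise level.*

*Proof.* Compose procedures with the kernels of Theorems 1 and 2. For $s<1$, take $\Theta=\Theta_T$ and the loss $\mathbf 1\{x\notin A_c\}$ of Theorem 3. The two risks then tend to 0 and to 1. ∎

The kernels do not depend on $\Theta$ or on the loss. Adaptive procedures, lower bounds on adaptation, and coverage and diameter statements for confidence sets therefore transfer in the same way.

For instance, consider the Sobolev balls $W_{m,p}$ of [1] with $m>\max(1,2/p)$. They embed in $\Theta(s,R)$ for some $s>1$. The known white noise rates, understood in probability, become minimax rates for the signal:

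| Problem | Rate in white noise | Rate for the signal |
|---|---|---|
| Estimation of $g$ in $L^2$ [8, 21] | $\varepsilon^{m/(m+1)}$ | $T^{-m/(2m+2)}$ |
| Estimation of $g$ in $L^\infty$, $p=\infty$ [22] | $(\varepsilon^2\log\frac1\varepsilon)^{m/(2m+2)}$ | $(\log T/T)^{m/(2m+2)}$ |
| Testing $g=0$ with $L^2$ separation, $p=2$ [23] | $\varepsilon^{2m/(2m+1)}$ | $T^{-m/(2m+1)}$ |

The symmetries of $g$ do not affect these rates. The usual lower bounds use bumps, which can be placed in a small square whose twelve symmetric images are disjoint, and then symmetrized. The first line shows that, in this range, the rate stated in [1] is optimal among time series apart from its logarithm, and that the logarithm can be removed.

Finally, the example of [1] is a causal ARMA filter driven by $G_t^2-1$, with $G_t$ independent standard normal. Its cumulants decay geometrically, and it is geometrically absolutely regular [20]. To check Assumption 3, clip $G_i$ at level $\log B$ for $1\le i\le B$, and at level $\log B+\sqrt{|i|}$ for $i\le0$. This changes the block with probability smaller than any power of $B$. Since the impulse response decays geometrically, the clipped block is an $O(1+\log B)$-Lipschitz function of $G$. The example therefore belongs to $\mathcal P(s,K)$ for every $s$ and a suitable $K$, and Theorem 1 applies to it.
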